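\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\def\R{\mathbb{R}}
\def\e{\varepsilon}
\def\A{\mathcal{A}}
\def\J{\mathcal{J}}
\def\D{\mathcal{D}}
\def\M{\mathcal{M}}
\def\div{\mathrm{div}}
\def\UOT{\mathrm{UOT}}
\def\UX{\mathrm{UOT}^{\rm D}_{X,\e}}
\def\UY{\mathrm{UOT}^{\rm D}_{Y,\e}}
\def\TV{\mathrm{TV}}
\def\tb{\bar t}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Order barriers for regularised UOT]{Order barriers for the dynamic entropic regularisation of unbalanced optimal transportation problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49Q22, 49J45, 35F21}
\keywords{unbalanced optimal transport, entropic regularisation, Fisher information, order of convergence}

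\begin{document}

\begin{abstract}
We study the dynamic extended space regularisation of the Hellinger--Kantorovich problem on a cube $[0,L]^d$, which Buze and Duong conjectured to converge faster than the usual diffusive regularisation. For square integrable densities we show that its error is $\e$ times a difference of entropies plus $o(\e)$, and that the conjecture is false as stated. Once this explicit term is subtracted, the scheme is formally of order two. We prove that for $L>\pi$ its order is at most $3/2$: for one pair of $C^\infty$ densities the remainder is at least $c\,\e^{3/2}\log(1/\e)$. Over densities whose $p$th roots have bounded Lipschitz norm, the worst-case order is at most $3(p+2)/(2p+6)$. In dimension one we prove that this order is attained, even for $p$th roots of bounded variation. On an interval longer than $\pi$, the exact worst-case order is therefore $9/8$ under a $BV$ bound and $6/5$ under a bound on mass and Fisher information.
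\end{abstract}

\maketitle

\section{Introduction}

Given the cube $X=[0,L]^d$ and two finite nonnegative measures $\mu_0,\mu_1\in\M(X)$, the dynamic unbalanced optimal transport problem of \cite{CPSV18,KMV16,LMS18} is
\[
\UOT(\mu_0,\mu_1)=\inf\A(\rho,v,r),\qquad \A(\rho,v,r):=\int_0^1\!\!\int_X(|v|^2+r^2)\,d\rho_t\,dt,
\]
where $\rho_0=\mu_0$, $\rho_1=\mu_1$ and
\begin{equation}\label{CE}
\partial_t\rho+\div(\rho v)=\rho r .
\end{equation}
It is usually regularised by adding diffusion \cite{BL21}. This gives the \emph{original space} problem $\UX$, in which \eqref{CE} is replaced by
\begin{equation}\label{CEX}
\partial_t\rho+\div(\rho v)=\rho r+\frac\e2\Delta\rho .
\end{equation}
Buze and Duong \cite[Section~5]{BD23} proposed to regularise the reaction as well. Their \emph{extended space} problem $\UY$ uses the constraint
\begin{equation}\label{CEY}
\partial_t\rho+\div(\rho v)=\rho r+\frac\e2\Delta\rho-\frac\e2\rho(\log\rho+1).
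\end{equation}
They conjectured that $\UY$ is a higher order scheme, in the sense that it converges to $\UOT$ more rapidly than $\UX$ as $\e\to0$. Their evidence is that the quantity
\begin{equation}\label{R-def}
R_\e(\mu_0,\mu_1):=\UY(\mu_0,\mu_1)-\UOT(\mu_0,\mu_1)-\e\big(H[\mu_1]-H[\mu_0]\big),
\end{equation}
where $H[\mu]:=\int_X\mu\log\mu\,dx$, is formally of order $\e^2$. Our purpose is to find out how much of this gain is real. The answer involves the exponent
\[
\beta(p):=\frac{3(p+2)}{2(p+3)},\qquad \beta(1)=\frac98,\quad\beta(2)=\frac65,\quad\beta(\infty)=\frac32 .
\]

\subsection*{Outline of the paper and its contributions}
Section~\ref{sec:UOT} recalls the unregularised theory and describes its geodesics on an interval.

Section~\ref{sec:first} treats the first order term, in every dimension. We prove that $R_\e=o(\e)$ for all densities in $L^2(X)$. The conjecture is false as stated, since for some data $\UX$ is exact and $\UY$ is not. A corrected version does hold: subtracting endpoint terms makes $\UY$ accurate to $o(\e)$, and no such subtraction does this for $\UX$.

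Section~\ref{sec:lower} contains the main result, Theorem~\ref{thm:lower}, which holds in every dimension when $L>\pi$. There is a pair of $C^\infty$ densities with $R_\e\ge c\,\e^{3/2}\log(1/\e)$ for all small $\e$, and no other choice of endpoint terms achieves $O(\e^{3/2})$. Over densities with $\|\mu_i^{1/p}\|_{W^{1,\infty}}\le1$, the worst-case value of $R_\e$ is at least $c\,\e^{\beta(p)}$. The cause is a loss of regularity along geodesics. Mass that shrinks by a factor $q^2$ moves only a distance of order $q$ in the first half of the time interval. Oscillations of $\mu_1$ with amplitude $q^3$ and wavelength $\lambda$ can then produce oscillations of $\rho_t$ with amplitude of order one and wavelength $q\lambda$.

In Section~\ref{sec:upper} we show that nothing worse happens for $d=1$: if $\mu_0^{1/p}$ and $\mu_1^{1/p}$ have bounded variation, then $R_\e\le C\e^{\beta(p)}$. On an interval longer than $\pi$ the exponents are thus exact.

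\subsection*{Comment on the scope of the results}
The function spaces in \eqref{CEX} and \eqref{CEY} are left open in \cite{BD23}. We impose no-flux conditions and require that
\[
\J(\rho):=\int_0^1\Big(I(\rho_t)+\int_X\rho(\log\rho+1)^2dx\Big)dt<\infty,\qquad I(\rho):=\int_X\frac{|\nabla\rho|^2}{\rho}\,dx .
\]
This says that the added drift and reaction have finite action. The matching upper bound is proved only for $d=1$. We make no claim about the static regularisations of \cite{BD23}.

\section{Unbalanced optimal transport}\label{sec:UOT}

We identify absolutely continuous measures with their densities. A \emph{path} is a triple $(\rho,v,r)$ with finite action and $t\mapsto\rho_t$ weakly continuous, which solves \eqref{CE} against test functions in $C^1([0,1]\times X)$. When convolving, we extend functions $2L$-periodically by reflection in the faces of $X$, with the normal components of vector fields odd. Convolution with a kernel that is even in each variable then preserves the no-flux condition. We write $\tb:=1-t$ and $\cos_+\theta:=\cos\min(|\theta|,\pi/2)$.

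\subsection{Static formulation}
In our normalisation, $\UOT$ is four times the squared Hellinger--Kantorovich distance for the metric $|x-y|/2$. Mass is therefore never transported further than $\pi$.

\begin{theorem}[{\cite[Sections 7 and 8]{LMS18}, \cite[Section 7]{LMS23}}]\label{thm:known}
The infimum defining $\UOT$ is attained, is weakly continuous in $(\mu_0,\mu_1)$, and equals
\[
4\min_\alpha\int\Big(s_0+s_1-2\sqrt{s_0s_1}\,\cos_+\tfrac{|x_0-x_1|}{2}\Big)d\alpha ,
\]
where $\alpha\in\M((X\times\R_+)^2)$ satisfies $\pi^{x_i}_\#(s_i\alpha)=\mu_i$. If $\mu_0,\mu_1\in L^2(X)$, there is an optimal path with $\|\rho_t\|_2^2\le\tb\|\mu_0\|_2^2+t\|\mu_1\|_2^2$.
\end{theorem}

Suppose that $0\le\sigma_i\in L^1(\mu_i)$ and that $\sigma_0(x)\sigma_1(y)\ge\cos_+^2(|x-y|/2)$ for all $x$ and $\mu_1$-a.e.\ $y$. The arithmetic-geometric mean inequality then gives
\begin{equation}\label{weak-dual}
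\UOT(\mu_0,\mu_1)\ge4\int(1-\sigma_0)\,d\mu_0+4\int(1-\sigma_1)\,d\mu_1 .
\end{equation}

\subsection{Geodesics on an interval}\label{sec:curves}
Let $d=1$. A \emph{transport curve} is a smooth map $\tau\mapsto(x_0,x_1,q)\in X\times X\times(0,\infty)$, defined on an interval $\Lambda$, such that
\begin{equation}\label{curve}
x_0'x_1'>0,\qquad\theta:=\frac{x_1-x_0}{2}\in\Big(-\frac\pi2,\frac\pi2\Big),\qquad\frac{q'}{q}=\frac{x_0'+x_1'}{2}\tan\theta ,
\end{equation}
and such that $\sigma:=q^{-1}\cos\theta$ is bounded away from zero. It \emph{joins} $\mu_0$ to $\mu_1$ if $\mu_0=(x_0)_\#\lambda$ and $\mu_1=(x_1)_\#(q^2\lambda)$ for an absolutely continuous measure $\lambda$ on $\Lambda$. We set
\[
z_t:=\tb+tqe^{i\theta},\qquad x_t:=x_0+2\arg z_t,\qquad\rho^*_t:=(x_t)_\#(|z_t|^2\lambda),
\]
and, for $t<1$,
\[
\phi(t,x):=\sup_{\tau\in\Lambda}\Phi_\tau(t,x),\qquad\Phi_\tau(t,x):=\frac2{\tb}\Big(\frac{\cos_+^2((x_1(\tau)-x)/2)}{t+\tb\sigma(\tau)}-1\Big).
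\]
These are the cone geodesics and the Hopf--Lax formula of \cite[Section~8]{LMS18}. We verify directly the properties that we need.

\begin{lemma}\label{lem:curve}
Let a transport curve join $\mu_0$ to $\mu_1$. Then
\begin{equation}\label{jac}
x_t'=\frac{\tb(\tb\cos\theta+tq)\,x_0'+tq(\tb+tq\cos\theta)\,x_1'}{|z_t|^2\cos\theta}.
\end{equation}
In the interior of the region swept out by the curves $t\mapsto x_t(\tau)$, the function $\phi$ is smooth and
\begin{equation}\label{contact}
(\phi+i\partial_x\phi)(t,x_t)=2\,\partial_tz_t/z_t .
\end{equation}
The path $(\rho^*,\partial_x\phi,\phi)$ is optimal. Every path from $\mu_0$ to $\mu_1$ with $\rho\in L^1([0,1]\times X)$ satisfies
\begin{equation}\label{excess}
\A(\rho,v,r)-\UOT(\mu_0,\mu_1)\ge\int_0^{1/2}\D(t)\,dt,\qquad\D(t):=\int_X\big(|v-\partial_x\phi|^2+|r-\phi|^2\big)\rho\,dx .
\end{equation}
If $x_0(\Lambda)=x_1(\Lambda)=X$, the left-hand side of \eqref{excess} equals $\int_0^1\D\,dt$.
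\end{lemma}

\begin{proof}
By \eqref{curve}, $(qe^{i\theta})'=iq(x_1'-e^{2i\theta}x_0')/(2\cos\theta)$. Inserting this in $x_t'=x_0'+2\,\mathrm{Im}(z_t'/z_t)$ gives \eqref{jac}. In particular $x_t'$ has the sign of $x_1'$.

Put $\theta_t:=(x_1-x_t)/2=\arg(\tb e^{i\theta}+tq)$ and $D:=t+\tb\sigma$. Then $\tan\theta_t=\tb\sigma\tan\theta/D$, and \eqref{curve} gives $\sigma'=-\sigma x_1'\tan\theta$. On the interval of parameters where $|x_1-x|<\pi$ we therefore have
\[
\frac{d}{d\tau}\log\frac{\cos^2((x_1-x)/2)}{D}=x_1'\Big(\tan\frac{x_1-x_t}2-\tan\frac{x_1-x}2\Big).
\]
If $x=x_t(\tau_0)$, this has the sign of $\tau_0-\tau$, so the supremum defining $\phi(t,x)$ is attained at $\tau_0$. Hence $\phi$ is smooth in the swept region and has the same first derivatives as $\Phi_{\tau_0}$ at that point. Since $|z_t|\cos\theta_t=qD$,
\[
1+\frac{\tb}2(\phi+i\partial_x\phi)=\frac{e^{i\theta_t}\cos\theta_t}{D}=\frac{qe^{i\theta}}{z_t}=1+\tb\,\frac{\partial_tz_t}{z_t},
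\]
which is \eqref{contact}.

By \eqref{contact}, $\partial_tx_t=\partial_x\phi$ and $\partial_t\log|z_t|^2=\phi$. So $(\rho^*,\partial_x\phi,\phi)$ is a path, and its action is $4\int|qe^{i\theta}-1|^2d\lambda$. Take $\sigma_0=1+\phi(0,\cdot)/2$ and $\sigma_1\circ x_1=\sigma$ in \eqref{weak-dual}. As $\sigma_0\circ x_0=q\cos\theta$, the right-hand side equals this action. The path is thus optimal, and
\begin{equation}\label{value}
\UOT(\mu_0,\mu_1)=4\int(1-\sigma_1)\,d\mu_1-2\int\phi(0,\cdot)\,d\mu_0 .
\end{equation}

Differentiation shows that each $\Phi_\tau$ is a $C^1$ solution of $2\partial_t\Phi+|\partial_x\Phi|^2+\Phi^2=0$. These functions are uniformly Lipschitz for $t\le1/2$. The equation is convex in $\Phi$, so their supremum $\phi$ is a Lipschitz subsolution almost everywhere. As $\rho\in L^1$, we may test \eqref{CE} with $\phi$, which gives
\[
\int_0^{1/2}\!\!\int_X(v^2+r^2)\rho\ \ge\ 2\int\phi(\tfrac12,\cdot)\,d\rho_{1/2}-2\int\phi(0,\cdot)\,d\mu_0+\int_0^{1/2}\D\,dt .
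\]
The action on $[1/2,1]$ is at least $2\,\UOT(\rho_{1/2},\mu_1)$. By \eqref{weak-dual} for the pair $1+\phi(\frac12,\cdot)/4$ and $(1+\sigma_1)/2$, this is at least $4\int(1-\sigma_1)d\mu_1-2\int\phi(\frac12,\cdot)d\rho_{1/2}$. Adding and using \eqref{value} yields \eqref{excess}.

In the last case $\phi$ extends to a smooth solution on all of $[0,1]\times X$, with $\phi(1,\cdot)=2(1-\sigma_1)$. Testing \eqref{CE} with it gives the equality.
\end{proof}

The next lemma is a one-dimensional substitute for the regularity theory of \cite{GGV21}.

\begin{lemma}\label{lem:shoot}
Any two smooth positive densities on $[0,L]$ are joined by a transport curve with $x_0(\Lambda)=x_1(\Lambda)=[0,L]$.
\end{lemma}

\begin{proof}
Extend the $\mu_i$ to smooth functions on $\R$ lying between two positive constants. For $\tau\in[0,2L]$ solve
\[
x_0'=\frac{\mu_1(x_1)}{\mu_1(x_1)+q^2\mu_0(x_0)},\qquad x_1'=1-x_0',\qquad(\log q)'=\tfrac12\tan\theta,
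\]
with $x_0(0)=x_1(0)=0$ and $q(0)=q_0$. For $Q$ large, the open sets $U_+=\{\theta>0,\,q>Q\}$ and $U_-=\{\theta<0,\,q<1/Q\}$ are forward invariant. Let $B_\pm$ be the set of $q_0$ for which the solution either enters $U_\pm$ or reaches $\tau=2L$ with $\pm\theta>0$. The sets $B_\pm$ are open, disjoint and nonempty, so some $q_0>0$ lies in neither.

The corresponding solution can cease to exist only if $\theta\to\pm\pi/2$. Since $|\theta'|\le1/2$, this would force $\log q\to\pm\infty$ and hence entry into $U_\pm$. So it reaches $\tau=2L$ with $\theta=0$, that is, with $x_0=x_1=L$. Finally, $\mu_1(x_1)x_1'=q^2\mu_0(x_0)x_0'$.
\end{proof}

\section{Entropic regularisation to first order}\label{sec:first}

\subsection{Regularisation on the extended space}
The following identity was derived formally in \cite[Section~5]{BD23}, by adapting a computation of \cite{LLW20}.

\begin{prop}\label{prop:identity}
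For nonnegative $\mu_0,\mu_1\in L^2(X)$,
\begin{equation}\label{R-var}
R_\e(\mu_0,\mu_1)=\inf\Big\{\A(\rho,v,r)+\frac{\e^2}4\J(\rho)\Big\}-\UOT(\mu_0,\mu_1),
\end{equation}
where the infimum is over paths from $\mu_0$ to $\mu_1$. In particular $R_\e$ is nonnegative and symmetric.
\end{prop}

\begin{proof}
When $\J(\rho)<\infty$, the triple $(\rho,v,r)$ solves \eqref{CE} if and only if
\[
\big(\rho,\ v+\tfrac\e2\nabla\log\rho,\ r+\tfrac\e2(\log\rho+1)\big)
\]
solves \eqref{CEY}. Expand the action of the latter. By Lemma~\ref{lem:chain}, the cross terms add up to $\e(H[\mu_1]-H[\mu_0])$. Symmetry follows by reversing time.
\end{proof}

\begin{remark}\label{rem:lit}
If an optimal path has $\J<\infty$, then \eqref{R-var} gives $R_\e=O(\e^2)$. For balanced transport, second order expansions under the analogous hypothesis are due to Conforti and Tamanini \cite{CT21} and to Chizat et al.\ \cite{CRLVP20}; these are the closest earlier results. First order expansions in the balanced case are now known for very general marginals with a regular transport map \cite{CGN26}.

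The metric space theory of \cite{MTV23} needs a geodesically semiconvex entropy. Here $H$ is not semiconvex, as the geodesic $t\mapsto t^2\mu$ shows. In the unbalanced case, \cite{BL21} contains a small noise $\Gamma$-limit for problems of the type \eqref{CEX}, and \cite{NPT25} gives rates for static problems with discrete measures. We know of no earlier rates for $\UY$.
\end{remark}

We now show that the remainder is always of lower order. The competitor is the heat flow perturbation of \cite{BM20,MTV23}. In place of convexity of the entropy, we average over partitions of the time interval.

\begin{theorem}\label{thm:first}
For all nonnegative $\mu_0,\mu_1\in L^2(X)$ we have $R_\e(\mu_0,\mu_1)=o(\e)$.
\end{theorem}

\begin{proof}
Let $(\rho,v,r)$ be the optimal path of Theorem~\ref{thm:known}, and put
\[
f(t):=H[\rho_t]-\int_0^t\!\!\int_X(\log\rho+1)\,r\rho .
\]
The bound on $\|\rho_t\|_2$ makes $f$ bounded. It also forces $\rho_t\to\mu_i$ strongly in $L^2$ as $t\to i$, so $f$ is continuous at $0$ and $1$.

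Fix a partition of $[0,1]$, and on each of its intervals $[a,b]$ let $h(t):=\frac\e2\min(t-a,b-t)$. With $P_s=e^{s\Delta}$, define a new path by
\[
\rho^\e:=P_h\rho,\qquad\rho^\e v^\e:=P_h(\rho v)-\dot h\nabla\rho^\e,\qquad\rho^\e r^\e:=P_h(\rho r),
\]
and define $f^\e$ from it in the same way as $f$. Jensen's inequality gives
\[
\A(\rho^\e,v^\e+\dot h\nabla\log\rho^\e,r^\e)\le\A(\rho,v,r).
\]
Expanding the square and applying Lemma~\ref{lem:chain} on each half-interval, we get
\[
\A(\rho^\e,v^\e,r^\e)+\frac{\e^2}4\int_0^1I(\rho^\e_t)\,dt\le\UOT(\mu_0,\mu_1)+\e\sum_{[a,b]}\Big(f^\e(a)+f^\e(b)-2f^\e\big(\tfrac{a+b}2\big)\Big).
\]
To justify the use of the lemma, one first replaces $h$ by $h+s$ with $s>0$, which makes $\J$ finite. One then lets $s\to0$, using lower semicontinuity on the left and the following convergence argument on the right.

We have $\rho^\e_t\to\rho_t$ in $L^2$ for every $t$. Moreover $|(\log\rho^\e+1)r^\e\rho^\e|\le P_h(\rho r^2)+C(1+(\rho^\e)^2)$, and this majorant converges in $L^1$. Hence $f^\e\to f$ pointwise. The remaining part of $\J(\rho^\e)$ is bounded, so
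\[
\limsup_{\e\to0}\frac{R_\e}{\e}\le\sum_{[a,b]}\Big(f(a)+f(b)-2f\big(\tfrac{a+b}2\big)\Big).
\]
Apply this to the partition with interior nodes $s+j/N$, $0\le j<N$, and average over $s\in(0,1/N)$. The interior contributions cancel, and the right-hand side becomes
\[
f(0)+f(1)-2N\int_0^{1/(2N)}\big(f(t)+f(1-t)\big)\,dt .
\]
This tends to zero as $N\to\infty$.
\end{proof}

\subsection{Comparison with the original space}

\begin{theorem}\label{thm:compare}
\textup{(i)} If $\mu_0,\mu_1$ are positive constants with $H[\mu_0]\ne H[\mu_1]$, then $\UX=\UOT$ for every $\e$, whereas $|\UY-\UOT|\ge c\,\e$ for small $\e$.

\textup{(ii)} There are no functionals $a_\e,b_\e$ such that, for every pair of smooth positive densities,
\[
\UX(\mu_0,\mu_1)-a_\e(\mu_0)-b_\e(\mu_1)=\UOT(\mu_0,\mu_1)+o(\e).
\]
\end{theorem}

\begin{proof}
Write $E_\e:=\UX-\UOT$. Under \eqref{CE} or \eqref{CEX}, the total mass $M$ satisfies $\dot M^2\le M\int r^2\rho$. Hence $\A\ge4(\sqrt{M(1)}-\sqrt{M(0)})^2$. For the pair $(\mu,\kappa\mu)$ with $\kappa>0$, this bound is attained by $\rho_t=(\tb+t\sqrt\kappa)^2\mu$ and $v=0$. The same $\rho$ solves \eqref{CEX} with $v=\frac\e2\nabla\log\mu$. Therefore
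\begin{equation}\label{ray}
0\le E_\e(\mu,\kappa\mu)\le C_\kappa\,\e^2I(\mu).
\end{equation}
Together with Theorem~\ref{thm:first}, this proves (i).

Suppose that $a_\e,b_\e$ as in (ii) exist, and write $\approx$ for equality up to $o(\e)$. By \eqref{ray}, $b_\e(2\mu)\approx b_\e(\mu)\approx-a_\e(\mu)$ for all $\mu$, and hence also $a_\e(2\mu)\approx a_\e(\mu)$. It follows that
\[
E_\e(\mu_0,\mu_1)\approx E_\e(2\mu_0,2\mu_1)=2E_\e(\mu_0,\mu_1).
\]
So $E_\e\approx0$ for every smooth positive pair.

To contradict this for $d=1$, take a smooth $\mu_0>0$ with $\mu_0'<0$ and a nonzero $0\le\chi\in C_c^\infty(0,L)$. For small $s>0$ consider the transport curve with $x_0=\tau$, $x_1=\tau+s\chi(\tau)$ and $q(0)=1$, and let $\mu_1$ be the density to which it joins $\mu_0$. Its optimal path has $v=s\chi+O(s^2)$ and $\partial_x\rho^*=\mu_0'+O(s)$. Thus $\iint v\,\partial_x\rho^*<0$ when $s$ is small. Using the velocity $v+\frac\e2\partial_x\log\rho^*$ in \eqref{CEX} gives
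\[
E_\e\le\e\iint v\,\partial_x\rho^*+O(\e^2)\le-c\,\e .
\]
For $d>1$ extend the data constantly in the other variables. This multiplies $\UOT$ by $L^{d-1}$, since paths can be extended constantly and, by Jensen's inequality, averaged over those variables.
\end{proof}

\section{Lower bounds on the remainder}\label{sec:lower}

In this section $L>\pi$. We bound from below the smaller quantity
\[
R^0_\e(\mu_0,\mu_1):=\inf\Big\{\A(\rho,v,r)+\frac{\e^2}4\int_0^1I(\rho_t)\,dt\Big\}-\UOT(\mu_0,\mu_1)\le R_\e(\mu_0,\mu_1),
\]
which is $1$-homogeneous in $(\mu_0,\mu_1)$. By the extension and averaging just described, it suffices to treat $d=1$.

\subsection{Example: a family of oscillating transport curves}\label{sec:family}
We fix three smooth nonnegative functions:
\begin{itemize}
\item $g$ is $1$-periodic with mean one, zero on $[0,\frac12]$ and positive on $(\frac12,1)$;
\item $w$ is zero on $[0,\frac58]$ and equal to one on $[\frac78,\infty)$;
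\item $\eta\le1$ is compactly supported in $(0,\frac12)$ and equal to one on $[\frac18,\frac38]$.
\end{itemize}
Building them from $e^{-1/s}$, we may assume that $g^{1/p}$ and $w^{1/p}$ are smooth for all $p\ge1$. The parameters of the family are a real number $n\ge0$ and frequencies $\omega_k\ge1$, $k\ge1$; we put $\omega_0=1$. Implicit constants in this section do not depend on $n$, $k$, the frequencies or $\e$.

For $\tau\ge0$ define
\[
f(\tau):=2+\sum_{k\ge1}\eta(\tau-k)\sin(\omega_k\tau),\qquad S(\tau):=\Big(1+\frac4{1+\tau}\Big)g(\tau)+e^{-n-\tau}f(\tau),
\]
and define $\theta\in(0,\pi/2)$ by
\[
\cos\theta(\tau):=c_0\exp\Big(\frac12\int_0^\tau(1-S)\Big)\asymp\frac{c_0}{(1+\tau)^{2}} .
\]
Finally let
\[
x_0:=\int_\tau^\infty S\cot\theta,\qquad x_1:=\pi+\int_\tau^\infty\cot\theta,\qquad q:=e^{-n-\tau}\cos\theta .
\]
We fix $c_0=c_0(L)$ so small that $\cos\theta\le1/2$ and $x_1\le L$.

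The functions $\theta$ and $(x_1-x_0)/2$ both have derivative $-\frac12(1-S)\cot\theta$ and limit $\pi/2$, so they coincide. Also $q'/q=-(1+S)/2$ and $\sigma=e^{n+\tau}\ge1$. We thus have a transport curve. It joins the densities given by
\[
\mu_0(x_0(\tau)):=w(\tau),\qquad\mu_1(x_1(\tau)):=w(\tau)\,q(\tau)^2S(\tau),
\]
with $\mu_0(0):=1$ and both densities zero elsewhere.

On $[\frac58,\frac78]$ the map $x_0$ is a diffeomorphism with bounds independent of the parameters. So $\mu_0$ and $\mu_0^{1/p}$ are uniformly bounded in every $C^j$. For $\mu_1$, put $m_k:=e^{-n-k}$. On $[k,k+1]$ we have $q\lesssim m_k$ and $|S^{(j)}|\lesssim1+m_k\omega_k^j$. Since $S^{1/p}$ is the $\ell^p$ norm of the $p$th roots of the two terms of $S$, we also have $|(S^{1/p})'|\lesssim1+m_k^{1/p}\omega_k$. Differentiation with respect to $x_1$ is the operator $-\tan\theta\,\partial_\tau$, with $\tan\theta\lesssim(1+k)^2$. The logarithmic derivatives of $q$ and $\tan\theta$ are smooth functions of $S$ and $\cos\theta$. Hence, on $x_1([k,k+1])$,
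\begin{equation}\label{reg}
|\partial_x\mu_1^{1/p}|\lesssim(1+k)^2m_k^{2/p}\big(1+m_k^{1/p}\omega_k\big),\qquad|\partial_x^j\mu_1|\lesssim(1+k)^{2j}m_k^2\big(1+m_k\omega_k^j\big).
\end{equation}

\subsection{The cost of one oscillating cell}

\begin{prop}\label{prop:cell}
There are constants $n_*,\omega_*,c>0$, depending only on $L$, with the following property. Let $n\ge n_*$, $k\ge1$ and $\omega_k\ge\omega_*$, and put $h_k:=(1+k)^{-2}m_k$ and $\ell_k:=h_k/\omega_k$. Then, for all $\e>0$,
\[
R^0_\e(\mu_0,\mu_1)\ge c\,h_k\min\big(\ell_k^2,\ \e^2/\ell_k^2\big).
\]
\end{prop}

\begin{proof}
We drop the index $k$ from $m,h,\ell,\omega$, and consider $\tau\in[k,k+\frac12]$ and $t\in[0,\frac12]$. There $w=1$, $S=e^{-n-\tau}f$, $q\asymp h$ and $|x_0'|\asymp h$. Also $|z_t|\asymp1$, $|z_t|^2=\tb^2+O(m)$ and $(|z_t|^2)'=O(m)$. Since $x_1'=x_0'/S$ and $q/(S\cos\theta)=1/f$, formula \eqref{jac} becomes
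\[
\frac{x_t'}{x_0'}=\frac{\tb(\tb+te^{-n-\tau})+t(\tb+tq\cos\theta)/f}{|z_t|^2}=1+\frac{t}{\tb f}+O(m).
\]
Consequently
\begin{equation}\label{cell-geom}
|x_t'|\asymp h,\qquad|x_t''|\lesssim h\omega,\qquad\rho^*_t(x_t)=\frac{\tb^2f}{f+t/\tb}+O(m).
\end{equation}

Take a path with $\int_0^1 I(\rho_t)dt<\infty$, and let $Z:=\A(\rho,v,r)-\UOT(\mu_0,\mu_1)$. If $Z>h^3$, we are done, because $h^3\ge h\ell^2$. So assume $Z\le h^3$.

\emph{Step 1: transported test functions.} For $G\in C_c^1(k,k+\frac12)$, define $\psi(t,x_t(\tau)):=G(\tau)/|z_t(\tau)|^2$ and $\psi:=0$ elsewhere. By \eqref{contact}, $\partial_t\psi+\partial_x\phi\,\partial_x\psi+\phi\psi=0$. Therefore $\int\psi\rho_t^*$ is constant in $t$, and
\begin{equation}\label{test}
\frac{d}{dt}\int\psi\rho_t=\int\big(\partial_x\psi\,(v-\partial_x\phi)+\psi\,(r-\phi)\big)\rho_t,\qquad\big(|\psi|+|\partial_x\psi|\big)(t,x_t)\lesssim\frac{|G|+|G'|}{h}.
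\end{equation}

\emph{Step 2: the mass in the cell.} Take $G=\eta(\cdot-k)^2$ and $N(t):=\int\psi\rho_t$. Then $N(0)\lesssim h$, and \eqref{test} gives $|\dot N|\lesssim h^{-1}\sqrt{N\D}$. By \eqref{excess}, $\sqrt N\lesssim\sqrt h+\sqrt Z/h\lesssim\sqrt h$. With $K:=[k+\frac18,k+\frac38]$, we conclude that
\begin{equation}\label{mass}
\rho_t(x_t(K))\lesssim h\qquad\text{for }0\le t\le\tfrac12 .
\end{equation}

\emph{Step 3: the oscillation.} Fix a nonzero $0\le\chi\in C_c^\infty(\frac18,\frac38)$ and a time $t\in[\frac14,\frac12]$. Define $\Psi$, supported in $x_t(K)$, by
\[
\Psi(x_t(\tau)):=\ell\,\chi(\tau-k)\cos(\omega\tau).
\]
As $x_t$ is decreasing, \eqref{cell-geom} gives
\[
\int\partial_x\Psi\,\rho_t^*\,dx=h\int\chi(\tau-k)\sin(\omega\tau)\,\frac{\tb^2(2+\sin\omega\tau)}{2+\sin\omega\tau+t/\tb}\,d\tau+O\Big(\frac h\omega+hm\Big).
\]
The fraction is a strictly increasing function of $\sin\omega\tau$. Its product with $\sin\omega\tau$ therefore has positive mean over a period, uniformly for $t\in[\frac14,\frac12]$. Replacing this product by its mean costs another $O(h/\omega)$. For $n_*$ and $\omega_*$ large, we obtain $\int\partial_x\Psi\,\rho^*_t\gtrsim h$.

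Now apply Step 1 with $G:=|z_t|^2\,(\partial_x\Psi)\circ x_t$, so that $\psi=\partial_x\Psi$ at time $t$. By \eqref{cell-geom}, $|G|+|G'|\lesssim\omega$. Since $\rho_0=\rho_0^*$, the estimates \eqref{test}, \eqref{mass} and \eqref{excess} give
\[
\Big|\int\partial_x\Psi\,(\rho_t-\rho_t^*)\Big|\lesssim\ell^{-1}\sqrt{hZ}.
\]
On the other hand, by \eqref{mass} and the Cauchy--Schwarz inequality,
\[
\Big|\int\partial_x\Psi\,\rho_t\Big|=\Big|\int\Psi\,\partial_x\rho_t\Big|\lesssim\ell\sqrt{h\,I(\rho_t)} .
\]
The three estimates together yield $h\lesssim Z/\ell^2+\ell^2I(\rho_t)$. Integration over $t\in[\frac14,\frac12]$ completes the proof.
\end{proof}

\subsection{The order barriers}
It remains to choose the frequencies.

\begin{theorem}\label{thm:lower}
Let $X=[0,L]^d$ with $d\ge1$ and $L>\pi$.

\textup{(i)} For every $p\in[1,\infty)$ there is $c>0$ such that, for every small $\e$, some nonnegative $\mu_0,\mu_1\in C^\infty(X)$ with $\|\mu_i^{1/p}\|_{W^{1,\infty}}\le1$ satisfy
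\[
R_\e(\mu_0,\mu_1)\ge c\,\e^{\beta(p)} .
\]
If $p$ is an integer, one can also require $\|\mu_i\|_{C^p}\le1$.

\textup{(ii)} There is a single pair of nonnegative densities $\mu_0,\mu_1\in C^\infty(X)$, with $\mu_i^{1/p}$ Lipschitz for every $p\ge1$, such that
\[
R_\e(\mu_0,\mu_1)\ge c\,\e^{3/2}\log(1/\e)\qquad\text{for all small }\e .
\]

\textup{(iii)} For the pair in \textup{(ii)}, there are no $a_\e,b_\e$ such that, for all $\nu_0,\nu_1\in\{\mu_0,\mu_1\}$,
\[
\UY(\nu_0,\nu_1)-a_\e(\nu_0)-b_\e(\nu_1)=\UOT(\nu_0,\nu_1)+O(\e^{3/2}).
\]
\end{theorem}

\begin{proof}
(i) Define $n$ by $e^{-n(1+3/p)}=\sqrt\e$. Take $\omega_1=e^{3n/p}$, and $\omega_k=1$ for $k\ge2$. By \eqref{reg}, all derivatives of $\mu_1$ vanish as $x\downarrow\pi$, so $\mu_1$ is smooth. Since $m_1^3\omega_1^p\lesssim1$, the norms in the statement are bounded independently of $\e$. Multiplying both densities by a fixed constant makes them at most one. We have $\ell_1\asymp\sqrt\e$ and $h_1\asymp e^{-n}=\e^{p/(2p+6)}$. For small $\e$, Proposition~\ref{prop:cell} gives $R_\e^0\gtrsim h_1\e\asymp\e^{\beta(p)}$.

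(ii) Take $n=n_*$ and $\omega_k=k$. The right-hand sides of \eqref{reg} tend to zero as $k\to\infty$, for every $j$ and $p$. This gives the stated regularity. Now $\ell_k\asymp k^{-3}e^{-k}$, so for every small $\e$ there is $k\asymp\log(1/\e)$ with $\ell_k\asymp\sqrt\e$. Then $h_k=k\ell_k$, and Proposition~\ref{prop:cell} gives $R^0_\e\gtrsim k\,\e^{3/2}$.

(iii) Add the relations for $(\mu_0,\mu_1)$ and $(\mu_1,\mu_0)$, and subtract those for $(\mu_0,\mu_0)$ and $(\mu_1,\mu_1)$. The terms $a_\e$, $b_\e$ and $H$ cancel, leaving
\[
2R_\e(\mu_0,\mu_1)-R_\e(\mu_0,\mu_0)-R_\e(\mu_1,\mu_1)=O(\e^{3/2}).
\]
As $\sqrt{\mu_i}$ is Lipschitz, constant paths show that $R_\e(\mu_i,\mu_i)=O(\e^2)$. This contradicts (ii).
\end{proof}

By Remark~\ref{rem:lit}, every optimal path between the $C^\infty$ densities in (ii) has $\J=\infty$. Smoothness of the endpoints therefore does not imply the hypothesis behind the formal second order expansion.

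\section{The matching upper bound on an interval}\label{sec:upper}

Let $d=1$, $L>0$ and $p\in[1,\infty)$, and put $\gamma:=p/(p+3)$, so that $\beta(p)=1+\gamma/2$. We assume that
\begin{equation}\label{BV}
\sup\mu_i^{1/p}+\TV(\mu_i^{1/p})\le M,\qquad i=0,1 .
\end{equation}
Implicit constants now depend only on $L$, $p$ and $M$, and primes denote derivatives in $x$. For a $2L$-periodic function $f$ we write
\[
\Omega(f,\delta):=\sup_{|y|\le\delta}\|f(\cdot+y)-f\|_{L^1(-L,L)} .
\]

\subsection{Regularity of the geodesic}
For smooth positive densities, let $\rho^*$ and $\phi$ be given by Lemmas~\ref{lem:curve} and~\ref{lem:shoot}. Put $u:=t+t\tb\phi/2$. Since $\theta=0$ at both ends of the curve, $u'$ vanishes at $0$ and $L$, so the even extension of $u$ is $C^{1,1}$.

\begin{prop}\label{prop:besov}
Let $\mu_0,\mu_1$ be smooth and positive and satisfy \eqref{BV}. Then, for all $t\in(0,1)$ and $\delta\in(0,1]$, we have $|u'|\le1$, $|u''|\le1$, $\rho_t^*\lesssim1$ and
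\[
\Omega(\rho^*_t,\delta)+\Omega(\rho_t^*u',\delta)+\Omega(\rho_t^*u'',\delta)\lesssim\delta^\gamma .
\]
\end{prop}

\begin{proof}
\emph{Step 1: a formula for the density.} Fix $t$ and regard all quantities as functions of $x=x_t(\tau)$. Let
\[
u_1:=u,\qquad u_0:=1-u,\qquad\zeta_j:=u_j+iu_j',\qquad T_j:=x_j\circ x_t^{-1}\qquad(j=0,1).
\]
By \eqref{contact}, $\zeta_1=tqe^{i\theta}/z_t$ and $\zeta_0=\tb/z_t$. Hence $\vartheta_j:=\arg\zeta_j=(T_j-x)/2$ lies in $(-\pi/2,\pi/2)$, and $u_j>0$. The definition of $\rho^*$ gives
\[
\rho_t^*|\zeta_j|^2=F_jT_j',\qquad F_0:=\tb^2\mu_0\circ T_0,\quad F_1:=t^2\mu_1\circ T_1 .
\]
Differentiating $T_j=x+2\arg\zeta_j$, we find that
\[
e_j:=\frac{|\zeta_j|^2}{u_j}=u_j+\frac{u_j'^2}{u_j}\qquad\text{satisfies}\qquad b_j:=e_jT_j'=u_j+2u_j''-\frac{u_j'^2}{u_j}>0 .
\]
Therefore
\[
\kappa:=b_0+b_1=1-\frac{u'^2}{u_0u_1}=2-e_0-e_1\in(0,1].
\]
It follows that $|u'|\le1$ and $u_j\le|\zeta_j|\le e_j\le1$. From
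\begin{equation}\label{u2}
2u''=b_1+e_1-2u_1
\end{equation}
we get $|u''|\le1$. Set $A_j:=u_je_j^2$, $W_j:=A_j/F_j$ and $W:=W_0+W_1$. Then $\rho_t^*W_j=b_j$, so
\begin{equation}\label{rho-formula}
\rho_t^*=\frac\kappa W,\qquad b_j=\frac{\kappa W_j}W,\qquad\rho_t^*b_1=\frac{\kappa^2W_1}{W^2}.
\end{equation}
Moreover $A_j\ge|\zeta_j|^3$ and $A_0+A_1\ge u_0^3+u_1^3\ge1/4$. In particular $\rho_t^*\le4M^p$.

\emph{Step 2: bounded variation of the coefficients.} We have $u_j'/u_j=\tan\vartheta_j$. Since $e_j=u_j/\cos^2\vartheta_j$, also $e_j'/e_j=T_j'\tan\vartheta_j$. Thus each of the functions $h=u_j,\ e_j,\ |\zeta_j|,\ A_j^{1/p}$ takes values in $(0,1]$ and satisfies
\[
h'/h=k\tan\vartheta_j\qquad\text{for some function }0\le k\le1+2T_j' .
\]
For $s>0$ let $h_s:=\min(h,s)$. Where it is nonzero, $h_s'$ has the sign of $\sin\vartheta_j$. As $|\tan\vartheta|(1-|\sin\vartheta|)\le1$, we get
\[
|h_s'|\le h_s'\sin\vartheta_j+sk .
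\]
Integrate the first term by parts. Since $\vartheta_j$ vanishes at both endpoints, $\int T_j'=L$ and $\int|\vartheta_j'|\le L$, we obtain
\begin{equation}\label{TV}
\TV(\min(h,s))\le4Ls .
\end{equation}
With $s=1$, this bounds the variations of $u_j$, $e_j$, $\kappa$ and $A_j^{1/p}$. Next, $|\zeta_j|'=\frac12|\zeta_j|(1+T_j')\tan\vartheta_j$, so
\[
b_j=\frac{|\zeta_j|T_j'}{\cos\vartheta_j}\le|\zeta_j|T_j'+2\big||\zeta_j|'\big| .
\]
By \eqref{TV}, it follows that
\begin{equation}\label{small}
\int_{\{|\zeta_j|<s\}}b_j\,dx\le9Ls\qquad\text{for all }s>0 .
\end{equation}

\emph{Step 3: truncation.} For $s\in(0,1]$ put
\[
G_j:=\max(F_j,s^3)^{1/p},\qquad V_j:=A_j/G_j^p\le W_j,\qquad V:=V_0+V_1\gtrsim1 .
\]
As $T_j$ is monotone, $\TV(G_j)\le M$. We have
\[
|V_j'|\le\frac p{G_j}\Big(V_j^{1-1/p}\,|(A_j^{1/p})'|+V_j|G_j'|\Big)\lesssim s^{-3/p}\,V\big(|(A_j^{1/p})'|+|G_j'|\big).
\]
Hence the bounded functions $\kappa/V$ and $\kappa^2V_1/V^2$ have variation $\lesssim s^{-3/p}$. By \eqref{rho-formula}, they differ from $\rho_t^*$ and $\rho_t^*b_1$, respectively, by at most
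\[
\frac{2\kappa(W-V)}{VW}\le\frac2V\sum_jb_j\mathbf 1_{\{F_j<s^3\}}\lesssim\sum_jb_j\min\Big(1,\frac{s^3}{|\zeta_j|^3}\Big).
\]
The last step uses $V\ge A_j/s^3\ge|\zeta_j|^3/s^3$ on $\{F_j<s^3\}$. Decompose dyadically in $|\zeta_j|$ and apply \eqref{small}. The integral of the right-hand side is then $\lesssim\sum_{l\ge0}2^{-3l}\,2^ls\lesssim s$. Therefore
\[
\Omega(\rho_t^*,\delta)+\Omega(\rho_t^*b_1,\delta)\lesssim s+\delta s^{-3/p},
\]
and we choose $s=\delta^\gamma$. The bounds for $\rho_t^*u'$ and $\rho_t^*u''$ follow from \eqref{u2}, because $u'$, $u_1$ and $e_1$ are bounded and have bounded variation.
\end{proof}

\subsection{Smoothing the geodesic}
We mollify at the diffusive scale and control the error with a commutator estimate of DiPerna--Lions type \cite{DL89}.

\begin{theorem}\label{thm:upper}
Let $X=[0,L]$ and $p\in[1,\infty)$. If the nonnegative densities $\mu_0,\mu_1$ satisfy \eqref{BV}, then
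\[
0\le R_\e(\mu_0,\mu_1)\le C(L,p,M)\,\e^{\beta(p)}\qquad\text{for }0<\e\le1 .
\]
\end{theorem}

\begin{proof}
Assume first that the densities are smooth and positive. Let $K$ be an even probability density supported in $[-1,1]$, with $\sqrt K$ smooth. Put $K_\delta:=\delta^{-1}K(\cdot/\delta)$, $\delta(t):=\sqrt{\e t\tb}$ and $\rho_t:=K_\delta*\rho_t^*$. For a function $f$ with $|f'|\le1$ define
\[
\mathcal C[f](x):=\int K_\delta(y)\,\rho_t^*(x-y)\big(f(x-y)-f(x)\big)\,dy .
\]
Clearly $|\mathcal C[f]|\le\delta\rho_t$. Since $K$ is even,
\[
\mathcal C[f](x)=-\int yK_\delta(y)\int_0^1\big(\rho_t^*(x-y)f'(x-sy)-\rho_t^*(x)f'(x)\big)\,ds\,dy ,
\]
so $\|\mathcal C[f]\|_1\le\delta\big(\Omega(\rho_t^*,\delta)+\Omega(\rho_t^*f',\delta)\big)$. Proposition~\ref{prop:besov} now gives
\begin{equation}\label{comm}
\int_X\frac{\mathcal C[f]^2}{\rho_t}\,dx\lesssim\delta^{2+\gamma}\qquad\text{for }f=u,\ u',\ \mathrm{id}.
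\end{equation}

As $\partial_\delta K_\delta=-\delta^{-1}\partial_y(yK_\delta)$, we obtain a path from $\mu_0$ to $\mu_1$ by setting
\[
\rho v:=K_\delta*(\rho^*\phi')-\frac{\dot\delta}\delta\,\mathcal C[\mathrm{id}],\qquad\rho r:=K_\delta*(\rho^*\phi).
\]
Recalling that $\phi=2(u-t)/(t\tb)$, we have
\[
\rho(v-\phi')=\frac2{t\tb}\,\mathcal C[u']-\frac{\dot\delta}\delta\,\mathcal C[\mathrm{id}],\qquad\rho(r-\phi)=\frac2{t\tb}\,\mathcal C[u].
\]
Since $|\dot\delta|/\delta\le1/(t\tb)$, the bound \eqref{comm} yields $\D(t)\lesssim\e\delta^\gamma/(t\tb)$.

For the Fisher information, write $\rho_t'(x)=\int K_\delta'(y)(\rho_t^*(x-y)-\rho_t(x))\,dy$. By the Cauchy--Schwarz inequality,
\[
|\rho_t'(x)|^2\le2\rho_t(x)\int\frac{K_\delta'(y)^2}{K_\delta(y)}\,|\rho_t^*(x-y)-\rho_t(x)|\,dy .
\]
Hence $\e^2I(\rho_t)\lesssim\e^2\delta^{-2}\Omega(\rho_t^*,\delta)\lesssim\e\delta^\gamma/(t\tb)$. The other part of $\J$ is bounded, because $\rho\lesssim1$. The equality case of Lemma~\ref{lem:curve} gives
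\begin{equation}\label{final}
\A(\rho,v,r)+\frac{\e^2}4\J(\rho)-\UOT(\mu_0,\mu_1)\lesssim\e^2+\e^{1+\gamma/2}\int_0^1(t\tb)^{\gamma/2-1}dt\lesssim\e^{\beta(p)} .
\end{equation}

For general data, mollify $\mu_i^{1/p}$ and add a small positive constant. This preserves \eqref{BV} with $M+1$ in place of $M$. The resulting paths have uniformly bounded densities, and $\rho v$, $\rho r$ and $\rho'$ are bounded in $L^2$. A weak limit is a path from $\mu_0$ to $\mu_1$ with bounded density. The functionals $\A$ and $\int I\,dt$ are lower semicontinuous and $\UOT$ is continuous, so \eqref{final} holds for the limit. Proposition~\ref{prop:identity} completes the proof.
\end{proof}

A lemma of Colombini, Jannelli and Spagnolo \cite[Lemma~1]{CJS83} states that, for an integer $p\ge1$ and $0\le\mu\in C^p([0,L])$, the root $\mu^{1/p}$ is absolutely continuous with $\TV(\mu^{1/p})^p\le C(p,L)\|\mu\|_{C^p}$. Combining it with Theorems~\ref{thm:lower} and~\ref{thm:upper}, we obtain the exact orders.

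\begin{cor}
Let $X=[0,L]$ with $L>\pi$, and let $p\in[1,\infty)$. Let $\mathcal B$ be the set of nonnegative densities for which $\mu^{1/p}$ lies in the unit ball of $BV$, or of $W^{1,s}$ for a given $s\in[1,\infty]$. If $p$ is an integer, $\mathcal B$ may also be the set of nonnegative densities in the unit ball of $C^p$. Then
\[
\sup_{\mu_0,\mu_1\in\mathcal B}R_\e(\mu_0,\mu_1)\asymp\e^{\beta(p)}\qquad\text{as }\e\to0 .
\]
Every pair of nonnegative $C^\infty$ densities satisfies $R_\e=O(\e^\beta)$ for all $\beta<3/2$, and some pair fails this for $\beta=3/2$.
\end{cor}

The case $p=s=2$ is that of bounded mass and Fisher information, and gives the order $6/5$.

\section{Outlook}

\subsection*{Higher dimensions}
The lower bounds hold for every $d$, but for $d\ge2$ our only upper bound is the $o(\e)$ of Theorem~\ref{thm:first}. Proposition~\ref{prop:besov} uses the monotonicity of one-dimensional transport. We do not know whether $\beta(p)$ remains the exact order when $d\ge2$.

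\subsection*{Small domains}
The pair in Theorem~\ref{thm:lower}(ii) contains infinitely many growth factors $q\to0$, which accumulate at the cut-off distance $\pi$. We leave open whether a fixed pair of smooth densities can be as bad on a domain of diameter less than $\pi$.

\appendix
\section{The chain rule for the entropy}

\begin{lemma}\label{lem:chain}
Let $(\rho,v,r)$ be a path on $[a,b]$ with $\J(\rho)<\infty$ and $\rho_a,\rho_b\in L^2(X)$. Then
\[
H[\rho_b]-H[\rho_a]=\int_a^b\!\!\int_X\big(v\cdot\nabla\log\rho+r(\log\rho+1)\big)\rho\,dx\,dt .
\]
\end{lemma}

\begin{proof}
For $s\in(0,1)$ the function $\rho^s:=P_s\rho+s$ is positive, smooth in $x$ and absolutely continuous in $t$. Hence
\[
H[\rho^s_b]-H[\rho^s_a]=\int_a^b\!\!\int_X\Big(\frac{P_s(\rho v)\cdot\nabla\rho^s}{\rho^s}+P_s(\rho r)(\log\rho^s+1)\Big)dx\,dt .
\]
The left-hand side converges as $s\to0$. Along a subsequence, the integrand converges almost everywhere to the one in the statement. On $\{\rho=0\}$ this follows from $|P_s(\rho f)|^2\le\rho^sP_s(\rho|f|^2)$, applied to $f=v,\ r,\ \nabla\log\rho$. By the same inequality and the convexity of $y\mapsto y\log^2(e+y)$, the integrand is bounded in absolute value by
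\[
C\,P_s\Big(1+\rho\big(|v|^2+r^2+|\nabla\log\rho|^2+\log^2(e+\rho)\big)\Big).
\]
This majorant converges in $L^1$, so the generalised dominated convergence theorem applies.
\end{proof}

\begin{thebibliography}{CRLVP20}

\bibitem[BL21]{BL21} A. Baradat and H. Lavenant. Regularized unbalanced optimal transport as entropy minimization with respect to branching Brownian motion. arXiv:2111.01666.

\bibitem[BM20]{BM20} A. Baradat and L. Monsaingeon. Small noise limit and convexity for generalized incompressible flows, Schr\"odinger problems, and optimal transport. \emph{Arch. Ration. Mech. Anal.} 235 (2020).

\bibitem[BD23]{BD23} M. Buze and M. H. Duong. Entropic regularisation of unbalanced optimal transportation problems. arXiv:2305.02410.

\bibitem[CGN26]{CGN26} C. Cardoso-Perell\'o, A. Gonz\'alez-Sanz and M. Nutz. Sharp asymptotics for regularized optimal transport. arXiv:2607.18191.

\bibitem[CPSV18]{CPSV18} L. Chizat, G. Peyr\'e, B. Schmitzer and F.-X. Vialard. An interpolating distance between optimal transport and Fisher--Rao metrics. \emph{Found. Comput. Math.} 18 (2018).

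\bibitem[CRLVP20]{CRLVP20} L. Chizat, P. Roussillon, F. L\'eger, F.-X. Vialard and G. Peyr\'e. Faster Wasserstein distance estimation with the Sinkhorn divergence. \emph{Adv. Neural Inf. Process. Syst.} 33 (2020).

\bibitem[CJS83]{CJS83} F. Colombini, E. Jannelli and S. Spagnolo. Well-posedness in the Gevrey classes of the Cauchy problem for a non-strictly hyperbolic equation with coefficients depending on time. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} (4) 10 (1983).

\bibitem[CT21]{CT21} G. Conforti and L. Tamanini. A formula for the time derivative of the entropic cost and applications. \emph{J. Funct. Anal.} 280 (2021).

\bibitem[DL89]{DL89} R. J. DiPerna and P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. \emph{Invent. Math.} 98 (1989).

\bibitem[GGV21]{GGV21} T. Gallou\"et, R. Ghezzi and F.-X. Vialard. Regularity theory and geometry of unbalanced optimal transport. arXiv:2112.11056.

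\bibitem[KMV16]{KMV16} S. Kondratyev, L. Monsaingeon and D. Vorotnikov. A new optimal transport distance on the space of finite Radon measures. \emph{Adv. Differential Equations} 21 (2016).

\bibitem[LLW20]{LLW20} W. Li, J. Lu and L. Wang. Fisher information regularization schemes for Wasserstein gradient flows. \emph{J. Comput. Phys.} 416 (2020).

\bibitem[LMS18]{LMS18} M. Liero, A. Mielke and G. Savar\'e. Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Invent. Math.} 211 (2018).

\bibitem[LMS23]{LMS23} M. Liero, A. Mielke and G. Savar\'e. Fine properties of geodesics and geodesic $\lambda$-convexity for the Hellinger--Kantorovich distance. \emph{Arch. Ration. Mech. Anal.} 247 (2023).

\bibitem[MTV23]{MTV23} L. Monsaingeon, L. Tamanini and D. Vorotnikov. The dynamical Schr\"odinger problem in abstract metric spaces. \emph{Adv. Math.} 426 (2023).

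\bibitem[NPT25]{NPT25} L. Nenna, P. Pegon and L. Tocquec. Convergence rates for regularized unbalanced optimal transport: the discrete case. arXiv:2507.07917.

\end{thebibliography}

\end{document}
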